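# Prescribed-Time Regulation of Linearly Bounded Uncertain Systems by Plant-Independent Linear Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed-time regulation with a bounded input is shown to be possible without adaptation, even when the sign of the input gain is unknown and unmeasured appended dynamics generate a non-vanishing input-matched disturbance. Three linear sampled-data controllers are constructed, with coefficients and sampling times fixed in advance. The first uses state feedback. It regulates every strict-feedback-like system of a given order whose upper diagonal terms are positive, provided that these terms and the input gain lie in unknown compact intervals not containing zero. The second measures only the output and regulates all such systems that are in normal form, of all orders at once. In particular, it regulates the output of every single-input single-output linear plant with a nonzero strictly proper transfer function. The third uses state feedback and regulates every controllable linear system of given dimensions. The uncertain terms must satisfy linear growth bounds, with constants that need not be known. The state and input then obey estimates that are linear in the initial state and the disturbance size. Measurements are assumed exact, and the gains and sampling rates grow without bound near the terminal time.

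## I. Introduction

A prescribed-time controller must bring the state to the origin at a time $T$ chosen by the designer, whatever the initial condition. The principal constructions scale the state by a function that blows up at $T$ [1], or stretch $[0,T)$ onto a half-line and apply dynamic high gain [2]; see the survey [3]. Linear prescribed-time laws are also available when a nominal model, including the input direction, is known [4]–[6].

Krishnamurthy and Khorrami [7] considered an uncertain input gain together with a non-vanishing disturbance produced by appended dynamics. They proposed replacing unknown constants by growing functions of time, and combined this temporal forcing with adaptation and a switching term. They left open the case of an unknown sign of the gain, as well as non-triangular and feedforward structures. Their proposal raises a basic question: how much knowledge of the plant can be replaced by temporal forcing *alone*? The strongest answer would be a linear controller whose coefficients depend only on time. Unknown signs and unknown structure have so far been treated mainly in two ways:

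- **Nonlinear search.** Nussbaum gains, searches through controller space, switching logic, and funnel control [8]–[11] can handle non-compact classes of plants. A prescribed-time adaptive design for unknown control directions is given in [12]. These controllers tune themselves to the measured response, so the closed loop is nonlinear even for a linear plant.
- **Linear periodic control.** Time-invariant linear feedback can fail even on the two plants $(A,\pm B)$ [13], whereas periodic feedback can stabilize finite families [14]. Miller [15], [16] covered compact families by periodically probing the plant with signals linear in the measurements. These controllers are designed for a given compact set, hence for bounded orders, and provide exponential stability and approximate performance.

We show that linear feedback needs no such set, and that it can achieve exact regulation in prescribed time despite a non-vanishing disturbance. The systems considered are

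$$
\begin{aligned}
\dot x_i&=\phi_i+\phi_{(i,i+1)}x_{i+1},\quad i=1,\ldots,n-1,\\
\dot x_n&=d+hu,\qquad \dot z=q,
\end{aligned}\tag{1}
$$

with scalar $u$, and

$$
\dot x=Ax+B(u+d),\qquad \dot z=q, \tag{2}
$$

with $u\in\mathbb R^m$. Here $x\in\mathbb R^n$, the appended state $z$ is unmeasured, and $\phi_i,\phi_{(i,i+1)},h,d,q$ are unknown functions of $(z,x,u,t)$. Under the assumptions of Section II, which include linear growth bounds with unknown constants, one linear controller achieves prescribed-time regulation with bounded input for each of the following classes:

- **(a)** all systems (1) of a given order, with $x$ measured and $h$ of unknown sign;
- **(b)** all systems (1) in normal form, with only $x_1$ measured and both the order and the sign of $h$ unknown;
- **(c)** all systems (2) of given dimensions, with $x$ measured and $(A,B)$ an unknown controllable pair.

Class (c) includes non-triangular and feedforward linear plants, and controllability is necessary there. The results also hold for $T=\infty$. In that case (b) gives a single linear controller for all single-input single-output minimum-phase linear plants, with no information on order, relative degree, or high-frequency gain. To our knowledge, linear controllers with these properties have not been given before.

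The idea of letting the plant multiply a signal by its own unknown parameters is taken from Miller's work, which is the closest to ours. Running his controllers in succession on growing compact sets does not by itself prove our results. Because the disturbance never vanishes, its gain to the input must stay bounded, for each fixed plant, while the controller prepares for ever more plants. Two constructions provide this uniformity. For (b), linear *gates* transmit a signal when a Markov parameter is zero and absorb it otherwise. For (c), nested *moves* build virtual actuators along the unknown subspaces $\operatorname{im}[B,\ldots,A^{j-1}B]$. Neither identifies the plant.

Section II formulates the problem and Section III defines the controllers. Section IV contains the analysis and the main theorem. Examples and closing comments follow in Sections V and VI.

## II. Notations, Control Objective, and Assumptions

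**Notations:**

- $|\cdot|$ is the Euclidean norm, $|\cdot|_\infty$ is the maximum norm, and $\mathbf e_l$ is the $l$th unit vector.
- Suprema of measurable signals are essential suprema.
- System (1) is in *normal form* if $\phi_i=0$ and $\phi_{(i,i+1)}=1$ for all $i<n$.

Fix $T\in(0,\infty]$ and let $y$ be the measured signal. A *linear controller* consists of times $0=s_0<s_1<\cdots\to T$ and constant matrices $K_{li}$, and acts by

$$
u(t)=\sum_{i=0}^{l}K_{li}\,y(s_i),\qquad t\in[s_l,s_{l+1}). \tag{3}
$$

The objective is to find one such controller for which every plant in the class satisfies

$$
r(t)|x(t)|+|u(t)|\le c\,\big(|x(0)|+d_0\big),\qquad 0\le t<T. \tag{4}
$$

Here $r$ is chosen by the designer with $r(t)\to\infty$ as $t\to T$, the disturbance size $d_0$ is defined in (5), and $c$ may depend on the plant.

For each fixed $u$, the functions in (1) and (2) are measurable in $t$, continuous in $(z,x)$, and locally bounded. All statements apply to every Carathéodory solution. The constants $0<\sigma\le\theta$ below are **unknown**.

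**Assumption A1** (*upper diagonal terms*): In (1), $\sigma\le\phi_{(i,i+1)}\le\theta$.

**Assumption A2** (*unmatched terms*): In (1), $|\phi_i|\le\theta\sum_{j\le i}|x_j|$ for $i<n$.

**Assumption A3** (*input gain*): In (1), $h$ takes values in an interval $\mathcal H$, which is either $[\sigma,\theta]$ or $[-\theta,-\sigma]$. It is not known which.

**Assumption A4** (*controllability*): In (2), $(A,B)$ is an unknown constant controllable pair.

**Assumption A5** (*appended dynamics*): The state $z$ has no finite escape while $x$ and $u$ are bounded. There is an unknown $d_0\ge0$, which may depend on $z(0)$, such that every solution with a piecewise constant input satisfies

$$
|d(t)|\le d_0+\theta\sup_{s\le t}|x(s)|+\theta\int_0^t|u(s)|\,ds,\qquad t<T. \tag{5}
$$

If $T=\infty$, the integral term is absent.

**Remark 1:** Unlike in [7], the sign of $h$ and the functions $\phi_{(i,i+1)}$ are unknown, and $d$ need not be bounded uniformly in $z$. For $T<\infty$, the appended dynamics need not be stable. For example, Gronwall's inequality gives A5 if $|q|$ is linearly bounded in $(z,x,u,w)$ and $|d|$ is linearly bounded in $(z,x,w)$, where $w$ is a bounded exogenous signal. On the other hand, [7] allows known superlinear growth and requires no upper bound on $h$. Superlinear growth is addressed in Corollary 2 and Remark 3. ⋄

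**Remark 2:** Input boundedness is the delicate point in any use of temporal forcing. In the notation of [7], the switching term $u_2$ there has magnitude at least $c_{\gamma2}\alpha(\tau)\Gamma(x_1)$. This is unbounded along convergent solutions when $\Gamma(0)>0$, so the input bound stated in [7] does not follow for that law as written. No result of [7] is used below. ⋄

## III. Control Design

### A. Scaling Parameter and Control Cycles

Pick any $r\in C^1[0,T)$ such that

$$
r\ge4,\qquad 0\le\dot r\le r^{3/2},\qquad \lim_{t\to T}r(t)=\infty. \tag{6}
$$

Examples are $r=\underline r+4(T-t)^{-2}$ with $\underline r\ge4$ for $T<\infty$, and $r=4e^t$ for $T=\infty$. Any decay profile can be imposed. Indeed, if $\beta$ is continuous, positive, and nonincreasing, then

$$
r(t)^{-1/2}=\tfrac12\int_t^Te^{-s}\min\{1,\sqrt{\beta(s)}\}\,ds
$$

defines a function satisfying (6) and $1/r\le\beta$.

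Each controller operates in cycles $[t_k,t_{k+1})$, where $t_0=0$ and $t_{k+1}=t_k+\Delta_k$. Write $r_k=r(t_k)$. The lengths chosen below satisfy $\Delta_k\le r_k^{-2}$ and are bounded away from zero while $r_k$ is bounded. By (6), $r^{-1/2}$ is $\frac12$-Lipschitz and tends to zero at $T$. Hence $t_{k+1}<T$, $r_{k+1}\le2r_k$, and $t_k\to T$.

### B. Controller (a): Unknown Sign of the Input Gain

Define the nested high-gain combinations, familiar from semiglobal design [17],

$$
v_0=0,\qquad v_j=r^j(x_j+v_{j-1}). \tag{7}
$$

With $\Delta_k=r_k^{-n-1}$ and $\delta=\Delta_k/r_k$, set

$$
u(t)=\begin{cases}
v_n(t_k), & t_k\le t<t_k+\delta,\\[4pt]
-\dfrac{x_n(t_k+\delta)-x_n(t_k)}{\delta}, & t_k+\delta\le t<t_{k+1}.
\end{cases} \tag{8}
$$

The signal $v_n$ passes through the input gain twice, which removes the dependence on its sign.

### C. Controller (b): Output Feedback with Unknown Order

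Let $y=x_1$. Its $j$th difference quotient with step $\delta$ is

$$
\delta^{-j}\sum_{l=0}^j(-1)^{j-l}\binom jl y(t+l\delta)
=\delta^{-j}\int_{[0,\delta]^j}y^{(j)}(t+\xi_1+\cdots+\xi_j)\,d\xi. \tag{9}
$$

The left side is defined for every $j$. For a plant in normal form and $j\le n$, the identity shows that it is a weighted average of $y^{(j)}$.

In cycle $k$, put

$$
N=\lceil r_k\rceil,\qquad \Delta_k=r_k^{-N-1},\qquad \ell=\frac{\Delta_k}{(N+1)r_k}.
$$

For $j=1,\ldots,N$, two routines are defined recursively, using parameters $R_j,\delta_j$ specified below. Each call acts on the plant and returns a number. Calls are executed one after another.

- **Probe $P_j(a)$.** Run $a'=G_1(G_2(\cdots G_{j-1}(a)))$, with $a'=a$ if $j=1$. Apply $u=a'$ for time $j\delta_j$, and then $u=-a'$ for time $j\delta_j$. On each of these two intervals, form the $j$th difference quotient of $y$ with step $\delta_j$. Subtract the second quotient from the first and return half the result.
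- **Gate $G_j(a)$.** Start from $w_0=0$, iterate

$$
w_{l+1}=w_l+\frac{a}{R_j}-\frac1{r_k}P_j\big(P_j(w_l)\big),\qquad 0\le l<R_j, \tag{10}
$$

and return $w_{R_j}$.

A cycle has three steps.

1. Apply $u=0$ for time $\ell$. For $i\le N$, let $\hat x_i$ be the $(i-1)$th difference quotient of $y$ at $t_k$ with step $\ell/N$. Compute $\hat v_1,\ldots,\hat v_N$ from (7), using $r_k$ and $\hat x_i$.
2. With $a_{N+1}=0$, compute

$$
a_j=G_j(a_{j+1})-P_j(\hat v_j),\qquad j=N,\ldots,1. \tag{11}
$$

3. Hold $u=a_1$ until $t_{k+1}$.

Each $\hat v_j$ is a fixed linear combination of samples of $y$. Let $M_N$ be the largest, over $j\le N$, of the sums of the absolute values of its coefficients. For $j=N,\ldots,1$, define in succession

$$
\begin{aligned}
R_j&=\lceil r_kM_j\rceil, &
p_j&=1+2R_j\Big(1+\sum_{i>j}p_i\Big),\\
\delta_j&=\frac{\ell}{2jp_j}, &
M_{j-1}&=M_j+(R_j+1)(2/\delta_j)^j .
\end{aligned}\tag{12}
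$$

The gate $G_j$ is called once in (11) and once by each call of $P_i$ with $i>j$. Thus $P_j$ is called exactly $p_j$ times per cycle, and its own pulses take total time $\ell$. Steps 1 and 2 therefore last $(N+1)\ell=\Delta_k/r_k$.

On a plant of order $n$, the probes below level $n$ return almost zero, so the gates below level $n$ are transparent. The levels above $n$ produce very large numbers. These can reach the input only through $G_n$, which takes them in small portions and dissipates them.

### D. Controller (c): Unknown Controllable Pair

In cycle $k$, put $\kappa=\lceil r_k\rceil$ and $\Delta_k=\kappa^{-2}$. Let $m_1=m$ and $m_j=2n$ for $j\ge2$. Define durations downward and strengths upward by

$$
\bar\tau_n=\kappa^{-2},\quad
\tau_j=\frac{\bar\tau_j}{\kappa+nm_j},\quad
\bar\tau_{j-1}=\frac{\tau_j^2}{\kappa^2};\qquad
\rho_1=1,\quad \rho_j=\frac{\rho_{j-1}\tau_j}{\kappa}. \tag{13}
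$$

Then $L_j=\kappa^2/\tau_j$ is an integer and $L_j\bar\tau_{j-1}=\tau_j$. For $j=1,\ldots,n$, we define a *move* $W_j(b)$, with $b\in\mathbb R^{m_j}$, lasting $\tau_j$. We also define a *symmetric move* $Z_j(a)$, with $a\in\mathbb R^n$, lasting $\bar\tau_j$.

- **$W_1(b)$.** Apply $u=b$ for time $\tau_1$.
- **$Z_j(a)$.** For each $i\le n$ and $l\le m_j$, run the test move $W_j(a_i\mathbf e_l)$ and record the resulting increment of $x_i$, divided by $\rho_j\tau_j$. Let $b_l$ be the sum of these records over $i$. Then run $W_j(b)$ a total of $\kappa$ times.
- **$W_j(b)$ for $j\ge2$.** Write $b=(b',b'')$ with $b',b''\in\mathbb R^n$. For $l=0,\ldots,L_j-1$, run $Z_{j-1}(b'-\zeta_l)$, where $x^l$ is the state after $l$ of these calls and

$$
\zeta_l=\frac{x^l-x^0-\rho_j\tau_jb''}{\psi_l},\qquad
\psi_l=\rho_j\Big(1-\frac l{L_j}+\tau_j\Big). \tag{14}
$$

The move $W_j$ makes an excursion in the directions already available and then returns. The drift accumulated on the way supplies new directions. The test moves in $Z_j$ evaluate a transpose entry by entry, a device also used in data-driven learning control [18].

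By (13), $\kappa/\rho_n=g(\kappa)$ for a polynomial $g$ with nonnegative integer coefficients and $g(0)=0$, which depends only on the dimensions. Cycle $k$ consists of the single call

$$
Z_n\big(-g(r_k)x(t_k)\big). \tag{15}
$$

In all three controllers, each cycle has a finite predetermined schedule and every operation on the samples is linear. Hence each controller has the form (3).

## IV. Stability Analysis and Main Result

Lemma 1 covers any finite number of cycles. Lemmas 2–4 treat the later cycles of controllers (a) and (b), and Lemmas 5 and 6 do so for controller (c). Theorem 1 then closes the loop through the appended dynamics. Each controller is applied to a plant of its own class.

**Lemma 1:** Closed-loop solutions exist on $[0,T)$. For each $k$, there is a constant $c_k$, independent of the solution, such that $|x|+|u|\le c_k(|x(0)|+d_0)$ on $[0,t_k]$.

**Proof of Lemma 1:** Suppose that $x$ satisfies a bound of this form on $[0,s_l]$. By (3), $u$ satisfies one on $[0,s_{l+1})$. On the next sampling interval, the assumptions bound $|\dot x(t)|$ by a constant times $\sup_{s\le t}|x(s)|+|x(0)|+d_0$. Gronwall's inequality extends the bound on $x$, and A5 excludes escape of $z$. Induction on $l$ completes the proof. ⋄

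Fix integers $k_*<K$, and write

$$
t_*=t_{k_*},\quad I=[t_*,t_K],\quad \varepsilon=r_{k_*}^{-1/2},\quad D=\sup_I|d|,\quad U=\sup_I|u|.
$$

All suprema over $I$ used below are finite by Lemma 1. The constants denoted by $C$, or implied by $O(\cdot)$, depend only on $(n,\sigma,\theta)$ for (1) and only on $(A,B)$ for (2). **They do not depend on $k_*$, $K$, the cycle, or the solution.** "Small $\varepsilon$" means below a threshold with the same dependence.

For system (1), put $\pi_j=r^jr^{j+1}\cdots r^n$ and $\pi_{n+1}=1$, and define

$$
\eta_j=\sum_{i\le j}\pi_ix_i,\qquad S=\sup_I|\eta|_\infty .
$$

By (7), we have on $I$

$$
v_j=\eta_j/\pi_{j+1},\qquad |v_j|\le S,\qquad |x_j|\le 2S/\pi_j\le 2S/r\qquad (j\le n). \tag{16}
$$

**Lemma 2:** In a cycle of controller (b), let $Y$ be the supremum of $|y|$ over that cycle. Every argument of $G_j$ has magnitude at most $M_jY$.

**Proof of Lemma 2:** Let $\mathcal L_j$ consist of all arguments of $P_j$ in the cycle, all values returned by $G_j$, and $a_j$. By construction, every argument of $G_{j-1}$ belongs to $\mathcal L_j$. An argument of $P_j$ is an iterate of $G_j$, a value returned by $P_j$, or $\hat v_j$.

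The only argument of $G_N$ is zero. Assume the claim for $j$. By the left side of (9), $P_j$ returns values of magnitude at most $(2/\delta_j)^jY$. The iterates of $G_j$ are therefore bounded by $(M_j+R_j(2/\delta_j)^j)Y$. Also $|\hat v_j|\le M_NY$. By (11) and (12), every element of $\mathcal L_j$ is bounded by $M_{j-1}Y$, which proves the claim for $j-1$. ⋄

**Lemma 3:** For controllers (a) and (b) and small $\varepsilon$, we have $U\le C(S+D)$. In each cycle contained in $I$, the value held on $[t_k+\Delta_k/r_k,\,t_{k+1})$ is

$$
u_k=-h_k\eta_n(t_k)+O(D+\varepsilon S)\quad\text{for some }h_k\in\mathcal H. \tag{17}
$$

**Proof of Lemma 3:** For controller (a), the quotient in (8) equals $h_kv_n(t_k)+\bar d$, where $h_k$ and $\bar d$ are averages of $h$ and $d$. Both assertions follow.

For controller (b), take $\varepsilon$ so small that $r_k\ge\max(n,\theta^2)$. Then $N\ge n$. Put $E=\varepsilon(S+D+U)$ and fix a cycle in $I$.

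*Step 1: the initial estimates.* For $i\le n$, (9) gives $|\hat x_i-x_i(t_k)|\le\ell\sup|\dot x_i|$, with the supremum taken over the cycle. By (16) and the normal form,

$$
\pi_i(t_k)\sup|\dot x_i|\le Cr_k^n(S+D+U).
$$

Since $r_k^n\ell\le\varepsilon$, we get $\hat v_j=v_j(t_k)+O(E)$ for $j\le n$. Also $Y=O(E)$ by (16).

*Step 2: levels below $n$.* Let $j<n$. The function $y^{(j)}$ is Lipschitz with constant $X=C(S+D+U)$. By (9), each value returned by $P_j$ has magnitude at most $j\delta_jX$. Let $e_j$ be the sum of the magnitudes of all values returned by $P_j$ in the cycle. Then

$$
e_j\le p_jj\delta_jX=\ell X/2,\qquad e:=\sum_{j<n}e_j=O(E).
$$

Summing (10) shows that $G_j$ changes its argument by at most $e_j$. Hence every execution of $G_1(\cdots G_{n-1}(a))$ returns a value within $e$ of $a$. In the same way, (11) gives $|a_1-a_n|\le e$.

*Step 3: level $n$.* Since $y^{(n)}=hu+d$ and $\mathcal H$ is convex, (9) and Step 2 show that every call of $P_n$ returns

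$$
P_n(a)=h'a+O(D+E), \tag{18}
$$

where $h'\in\mathcal H$ depends on the call. By Lemma 2 and (12), every argument $a$ of $G_n$ satisfies $|a|/R_n\le Y/r_k$. Thus (10) becomes

$$
w_{l+1}=\Big(1-\frac{h'h''}{r_k}\Big)w_l+\frac1{r_k}O(D+E),
\qquad \sigma^2\le h'h''\le\theta^2\le r_k .
$$

Since $w_0=0$, induction gives $w_l=O(D+E)$, uniformly in $l$. Therefore

$$
a_n=-h_k\eta_n(t_k)+O(D+E) \tag{19}
$$

for some $h_k\in\mathcal H$. Moreover, all elements of $\mathcal L_n$, and all $\hat v_j$ with $j\le n$, are bounded by $\Omega=C(S+D+E)$.

*Step 4: the applied input.* Let $j<n$, and suppose that $\mathcal L_{j+1}$ is bounded by $\Omega'\ge\Omega$. The iterates of $G_j$ and the number $a_j$ are then bounded by $\Omega'+e_j$. The values returned by $P_j$ are bounded by $e_j$. Hence $\mathcal L_j$ is bounded by $\Omega'+e_j$, and by induction $\mathcal L_1$ is bounded by $\Omega+e$.

Every nonzero input value in the cycle is, up to sign, an element of $\mathcal L_1$. This includes the pulses of the probes above level $n$. Taking the supremum over the cycles gives $U\le C(S+D)+C\varepsilon U$, so $U\le C(S+D)$ for small $\varepsilon$. Then $E=O(D+\varepsilon S)$, and (17) follows from (19) and $|a_1-a_n|\le e$. ⋄

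We will repeatedly use the following fact, which is immediate by induction. If $f_l\ge0$, $\bar f\ge0$, $0\le\gamma_l\le1$, and $f_{l+1}\le(1-\gamma_l)f_l+\gamma_l\bar f$, then

$$
f_l\le f_0\prod_{i<l}(1-\gamma_i)+\bar f. \tag{20}
$$

**Lemma 4:** For controllers (a) and (b) and small $\varepsilon$, we have $S\le2|\eta(t_*)|_\infty+CD$ and

$$
r(t)|x(t)|+|u(t)|\le C\big(|\eta(t_*)|+D\big),\qquad t_*\le t<t_K. \tag{21}
$$

**Proof of Lemma 4:** By (6) and (16), $\dot\pi_ix_i=O(r^{1/2}S)$. By A2, and because $\pi_i\le\pi_j$ for $j\le i$, we have $\pi_i\phi_i=O(S)$. Also $\pi_ix_{i+1}=r^i(\eta_{i+1}-\eta_i)$. Differentiating $\eta_j$ therefore gives

$$
\dot\eta_j=r^j\phi_{(j,j+1)}\big[\eta_{j+1}-\eta_j+O(\varepsilon S)\big],\qquad j<n, \tag{22}
$$

$$
\dot\eta_n=r^n\big[hu+d+O(\varepsilon S)\big]. \tag{23}
$$

Let $\omega_k=r_k^n\Delta_k$, so that $\omega_k\le\varepsilon^2$. Integrate (23) over a cycle. By Lemma 3, the input applied before the hold contributes $\omega_kO((S+D)/r_k)$. Using (17) for the hold, we obtain

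$$
\eta_n(t_{k+1})=(1-\gamma_k)\eta_n(t_k)+\omega_kO(D+\varepsilon S),\qquad
\gamma_k=h_k\int_{t_k+\Delta_k/r_k}^{t_{k+1}}r^nh\,dt .
$$

Since $h_k$ and $h$ have the same sign, $\sigma^2\omega_k/2\le\gamma_k\le2^n\theta^2\omega_k\le1$ for small $\varepsilon$. Thus (20) applies. Within a cycle, $\eta_n$ changes by $O(\omega_k(S+D))$. Hence

$$
\sup_I|\eta_n|\le|\eta(t_*)|_\infty+C(D+\varepsilon S).
$$

By (22), $|\eta_j|$ decreases whenever it exceeds $\sup_I|\eta_{j+1}|+C\varepsilon S$. Downward induction on $j$ yields $S\le|\eta(t_*)|_\infty+C(D+\varepsilon S)$. Absorbing the last term proves the bound on $S$. Estimate (21) follows from (16) and Lemma 3. ⋄

For system (2), let $V_j=\operatorname{im}[B,\ldots,A^{j-1}B]$. Let $\Pi_j$ and $\Pi_j^\perp$ be the orthogonal projectors onto $V_j$ and its complement. Define, for the analysis only,

$$
B_1=B,\qquad
B_j=\big[\,\Pi_{j-1}+\tfrac12\Pi_{j-1}^\perp A\Pi_{j-1},\ \ \Pi_{j-1}\,\big],\qquad
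Q_j=B_jB_j^{\mathsf T}.
$$

For $j\ge2$, $\operatorname{im}B_j=V_{j-1}+AV_{j-1}=V_j$. Thus each $Q_j$ is positive definite on $V_j$ and vanishes on $V_j^\perp$.

**Lemma 5:** Let $\varepsilon$ be small. Suppose that a call of $W_j(b)$ within $I$ takes the state from $x^0$ to $x^+$, and put $\Lambda=D+|x^0|/\rho_j$. Then $u=O(\Lambda+|b|)$ during the call, and

$$
x^+-x^0=\tau_jAx^0+\rho_j\tau_j\,(B_jb+\nu+\tilde\nu), \tag{24}
$$

where

$$
\nu\in V_j,\qquad \nu=O(\Lambda+|b|/\kappa),\qquad \tilde\nu=O\big(\tau_j(\Lambda+|b|)\big).
$$

The same statements hold for $Z_j(a)$, with $(\bar\tau_j,Q_j,a)$ in place of $(\tau_j,B_j,b)$.

**Proof of Lemma 5:** We argue by induction in the order $W_1,Z_1,\ldots,W_n,Z_n$. Note that $\kappa\ge\varepsilon^{-2}$ and that all durations are at most $\kappa^{-2}$.

*The move $W_1$.* During the move, $x(t)-x^0=O(\tau_1(\Lambda+|b|))$. Integrating (2) gives (24), where $\nu$ is the average of $Bd$ and $\tilde\nu$ is the average of $A(x(t)-x^0)$.

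*From $W_j$ to $Z_j$.* Let $\Theta$ be the maximum of $|x-x^0|/\rho_j$ over the endpoints of the constituent moves. For each of these moves, the corresponding value of $\Lambda$ is at most $\Lambda+\Theta$. Applying (24) to the test moves gives

$$
b=B_j^{\mathsf T}a+O(\Lambda+\Theta+|a|/\kappa).
$$

Adding all displacements gives $\Theta\le C\bar\tau_j(\Lambda+\Theta+|a|)$. For large $\kappa$, it follows that

$$
\Theta=O\big(\bar\tau_j(\Lambda+|a|)\big),\qquad b=B_j^{\mathsf T}a+O(\Lambda+|a|/\kappa).
$$

This proves the input bound. Now add (24) over the $\kappa+nm_j$ moves. Since $\tau_j/\bar\tau_j\le1/\kappa$, the terms containing $B_j$ or $\nu$ sum to

$$
\rho_j\bar\tau_j\big[Q_ja+O(\Lambda+|a|/\kappa)\big],
$$

with the error in $V_j$. The drift terms sum to $\bar\tau_jAx^0+O(\rho_j\bar\tau_j\Theta)$. The terms $\tilde\nu$ contribute $O(\rho_j\bar\tau_j\tau_j(\Lambda+|a|))$. This is the assertion for $Z_j$.

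*From $Z_{j-1}$ to $W_j$.* Write $\rho,\tau,L$ for $\rho_j,\tau_j,L_j$, and write $\rho',\tau',\Pi,Q$ for $\rho_{j-1},\bar\tau_{j-1},\Pi_{j-1},Q_{j-1}$. Define $\zeta_L$ and $\psi_L$ by (14) as well, and put

$$
F=\Lambda+|b|+\max_{0\le l\le L}|\zeta_l|.
$$

By (14), $|x^l|\le2\rho F$, so $|x^l|/\rho'\le2F/\kappa$. The induction hypothesis gives $u=O(F)$ and

$$
x^{l+1}-x^l=\tau'Ax^l+\rho'\tau'\big[Q(b'-\zeta_l)+\nu_l+O(\tau'F)\big], \tag{25}
$$

where $\nu_l\in V_{j-1}$ and $\nu_l=O(D+F/\kappa)$.

Consider first the component in $V_{j-1}$. Let $\chi_l=\Pi(\zeta_l-b')$ and $\gamma_l=\rho'\tau'/\psi_{l+1}$. From (13) and (14),

$$
\psi_l-\psi_{l+1}=\frac{\rho'\tau'}{\kappa},\qquad \frac{\kappa}{2L}\le\gamma_l\le\frac1\kappa .
$$

The left side of (25) equals $\psi_{l+1}\zeta_{l+1}-\psi_l\zeta_l$. Projecting, and using $Q=\Pi Q\Pi$, we obtain

$$
\chi_{l+1}=\chi_l-\gamma_lQ\chi_l+\gamma_lO(D+F/\kappa).
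$$

Let $\lambda>0$ be the least eigenvalue of $Q$ on $V_{j-1}$. For large $\kappa$, we have $\gamma_l\|Q\|\le1$. Since $|\chi_0|\le2|b|$, (20) gives

$$
|\chi_l|\le2|b|\Big(1-\frac{\lambda\kappa}{2L}\Big)^l+C(D+F/\kappa). \tag{26}
$$

In particular, as $|b|\le F$,

$$
|\chi_L|+\frac1L\sum_{l<L}|\chi_l|=O(D+F/\kappa). \tag{27}
$$

Next consider the orthogonal component. Since $\rho'\tau\tau'\le\rho\tau^2$, summing (25) gives

$$
\Pi^\perp(x^l-x^0)=\tau'\sum_{i<l}\Pi^\perp Ax^i+O(\rho\tau^2F).
$$

The right side is $O(\rho\tau F)$. Together with (14), this yields $x^i=x^0+\psi_i(\Pi b'+\chi_i)+O(\rho\tau F)$. Substituting back, we find

$$
\Pi^\perp(x^l-x^0)=\tau'\sum_{i<l}\Pi^\perp A\big[x^0+\psi_i(\Pi b'+\chi_i)\big]+O(\rho\tau^2F). \tag{28}
$$

By (26), the right side of (28) is $\rho\tau\,O(\Lambda+|b|+F/\kappa)$. Since $\psi_l\ge\rho\tau$, it follows that $\Pi^\perp\zeta_l=O(\Lambda+|b|+F/\kappa)$. By (26), $\Pi\zeta_l$ obeys the same bound. Hence $F\le C(\Lambda+|b|+F/\kappa)$, and so $F=O(\Lambda+|b|)$ for large $\kappa$. This proves the input bound.

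Finally, $\psi_L=\rho\tau$ gives $\Pi(x^L-x^0)=\rho\tau(\Pi b'+\Pi b''+\chi_L)$. Also

$$
\tau'\sum_{l<L}\psi_l=\rho\tau\Big(\frac12+\frac1{2L}+\tau\Big)=\rho\tau\Big(\frac12+O(\tau)\Big).
$$

Adding (28) with $l=L$ yields (24), with $\tilde\nu=O(\tau F)$ and

$$
\nu=\chi_L-\frac{\Pi Ax^0}{\rho}+\frac1L\sum_{l<L}\frac{\psi_l}{\rho}\,\Pi^\perp A\chi_l .
$$

Each term lies in $V_{j-1}+AV_{j-1}=V_j$, and (27) gives $\nu=O(\Lambda+|b|/\kappa)$. ⋄

**Lemma 6:** For controller (c) and small $\varepsilon$, estimate (21) holds with $\eta=g(r)x$.

**Proof of Lemma 6:** Let $S=\max_{k_*\le k\le K}|\eta(t_k)|$. Since $r_k\le\kappa\le2r_k$, the number $\rho_ng(r_k)=\kappa g(r_k)/g(\kappa)$ lies in $[\kappa/C,\kappa]$. Hence $\omega_k=\rho_ng(r_k)\bar\tau_n$ lies in $[1/(C\kappa),1/\kappa]$, and the call (15) has $\Lambda\le D+CS/\kappa$. Lemma 5 gives $U\le C(S+D)$ and

$$
g(r_k)x(t_{k+1})=\eta(t_k)-\omega_kQ_n\eta(t_k)+\omega_kO(D+\varepsilon S).
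$$

By (6),

$$
0\le1-\frac{g(r_k)}{g(r_{k+1})}\le(\deg g)\int_{t_k}^{t_{k+1}}\frac{\dot r}{r}\,dt\le Cr_k^{1/2}\kappa^{-2}\le C\varepsilon\omega_k .
$$

The left side of the previous equation may therefore be replaced by $\eta(t_{k+1})$. By A4, $V_n=\mathbb R^n$, so $Q_n$ is positive definite. For small $\varepsilon$, (20) gives $S\le|\eta(t_*)|+C(D+\varepsilon S)$, and thus $S\le2|\eta(t_*)|+CD$.

Within cycle $k$, equation (2) and $g(r_k)\ge r_k$ give

$$
|x(t)|\le C\big(|x(t_k)|+\Delta_k(U+D)\big)\le C(S+D)/r(t).
$$

This proves (21). ⋄

**Theorem 1:** Let $T\in(0,\infty]$ and let $r$ satisfy (6).

- **(a)** The linear state feedback (8), which depends only on $r$ and $n$, achieves (4) for every system (1) of order $n$ satisfying A1–A3 and A5.
- **(b)** The linear output feedback of Section III-C, which depends only on $r$, achieves (4) for every system (1) in normal form, of any order, satisfying A3 and A5.
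- **(c)** The linear state feedback of Section III-D, which depends only on $r$, $n$, and $m$, achieves (4) for every system (2) of these dimensions satisfying A4 and A5.

The constant $c$ depends only on $(r,n,\sigma,\theta)$ in (a) and (b), and only on $(r,A,B,\theta)$ in (c). In particular, from every initial condition, $x(t)\to0$ as $t\to T$ and $u$ is bounded. If the appended dynamics are bounded-input bounded-state stable, then $z$ is bounded as well.

**Proof of Theorem 1:** Let $C_1$ be the constant in (21), given by Lemma 4 or Lemma 6. Fix $k_*$ so large that the relevant lemma applies and $\theta C_1\varepsilon^2\le\frac14$. If $T<\infty$, require also $\theta C_1(T-t_*)\le\frac14$. This choice does not depend on the solution.

By Lemma 1, each of $|\eta(t_*)|$, $\sup_{[0,t_*]}|x|$, and $\int_0^{t_*}|u|$ is at most $c'(|x(0)|+d_0)$ for some $c'$. Split the supremum and the integral in (5) at $t_*$, and apply (21). This gives

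$$
D\le d_0+2\theta c'(|x(0)|+d_0)+\tfrac12\big(|\eta(t_*)|+D\big).
$$

Since $D$ is finite, $D\le c''(|x(0)|+d_0)$, with $c''$ independent of $K$. Insert this in (21) and let $K\to\infty$ to obtain (4) on $[t_*,T)$. Lemma 1 covers $[0,t_*]$. ⋄

**Corollary 1** (*all single-input single-output linear plants*): Consider $\dot\xi=A_p\xi+b_p(u+w)$, $y_p=c_p\xi$, with nonzero transfer function, relative degree $n$, and bounded measurable $w$. If $T=\infty$, assume that the zero dynamics are exponentially stable. Let the reference $y_r$ belong to $W^{n,\infty}(0,T)$. Controller (b), applied to $y=y_p-y_r$, gives

$$
r(t)|y_p(t)-y_r(t)|+|u(t)|+|\xi(t)|\le c\big(|\xi(0)|+\|w\|_\infty+\|y_r\|_{W^{n,\infty}}\big),
$$

where $c$ depends only on the plant and $r$.

**Proof of Corollary 1:** A linear change of coordinates puts the plant in the standard normal form [19]

$$
y_p^{(n)}=\sum_{i<n}\alpha_iy_p^{(i)}+c_zz+h(u+w),\qquad \dot z=A_zz+b_zy_p,
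$$

with constant $h\neq0$. If $T<\infty$, or if $A_z$ is Hurwitz, then $|z(t)|$ is at most a constant times $|z(0)|+\sup_{s\le t}|y_p(s)|$. Hence $x_i=y^{(i-1)}$ satisfies (1) in normal form, together with A3 and A5. The constant $d_0$ can be taken proportional to $|z(0)|+\|w\|_\infty+\|y_r\|_{W^{n,\infty}}$. Apply Theorem 1(b). ⋄

**Corollary 2** (*growth rates depending on $x_1$*): Suppose that, for every $\bar x>0$, A1–A3 and A5 (without the integral term) hold for as long as $|x_1|\le\bar x$, with $\sigma,\theta,d_0$ depending only on $\bar x$. For each $R>0$, there is $r^*$, depending on $n$, $R$, and these bounds, such that controller (a) with $r(0)\ge r^*$ achieves (4) whenever $|x(0)|\le R$.

**Proof of Corollary 2:** Take $\bar x=4nR+1$, and suppose that $|x_1|$ reaches $\bar x$. Continue the $x$-trajectory from the first such time with $\phi_i=d=0$ and with constant admissible $\phi_{(i,i+1)}$ and $h$. Lemmas 3 and 4 use only bounds along the trajectory, so they apply with $k_*=0$ when $r(0)$ is large.

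By (5) and (16), $D\le d_0+C\varepsilon S$. Hence $S\le4|\eta(0)|_\infty+Cd_0$ for large $r(0)$. Since $|\eta(0)|_\infty\le n\pi_1(0)R$, we obtain

$$
|x_1|\le S/\pi_1(0)\le4nR+Cd_0/r(0)<\bar x
$$

for large $r(0)$, a contradiction. The bounds therefore hold along the entire trajectory, and the proof of Theorem 1 applies. ⋄

**Remark 3:** For a global result, linear growth cannot be relaxed to any higher power. Consider $\dot x=|x|^p+u$ with $p>1$, under any controller (3). On $[0,s_1)$, the input is $K_{00}x(0)$. For large positive $x(0)$, we have $\dot x\ge x^p/2$, so the solution escapes by time $2x(0)^{1-p}/(p-1)<s_1$.

For $T<\infty$, A4 is necessary for any controller, linear or not, because a nonzero uncontrollable component cannot vanish in finite time. Thus controller (c) regulates every pair $(A,B)$ that could be regulated in finite time with full knowledge of the model. ⋄

**Remark 4:** The linear estimate (4) is stronger than convergence, and classical Nussbaum designs do not satisfy it. For $\dot x=x+hu$ with $u=\mathcal N(\vartheta)x$ and $\dot\vartheta=x^2$, one has $d(x^2)/d\vartheta=2(1+h\mathcal N(\vartheta))$. If this is initially positive, every nonzero $x(0)$, however small, produces an excursion of at least a fixed size. ⋄

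**Remark 5:** The results assume exact samples and concern the interval $[0,T)$. No robustness to measurement noise is claimed; see [20] for limitations of prescribed-time laws with unbounded gains. The constant $c$ may be very large. Controller (a) takes two samples per cycle, but (b) and (c) sample extremely fast and should be read as existence results. The memory of (b) grows with $k$, and its internal variables are not claimed to be bounded. ⋄

## V. Illustrative Examples

For $\dot x=hu+d$ with constant $h\ne0$ and $|d|\le d_0$, one cycle of (8) gives

$$
x(t_{k+1})=\Big(1-\frac{h^2}{r_k}+\frac{h+h^2}{r_k^2}\Big)x(t_k)+O\big(d_0r_k^{-2}\big).
$$

For either sign and any magnitude of $h$, the multiplier eventually lies in $(0,1)$. The contraction balances the disturbance at $|x|=O(d_0/r_k)$, which is the scale at which the probe $r_kx(t_k)$ stays bounded.

Next, consider

$$
\ddot y=\theta_a[2+\sin(tz)]u+\theta_bz+\theta_c\dot y\cos z+w(t),\qquad \dot z=z+y+u,
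$$

with unknown constants $\theta_a\neq0$, $\theta_b$, $\theta_c$ and bounded measurable $w$. The appended dynamics are unstable, are driven by the input, and enter the plant through an unbounded term. For $T<\infty$,

$$
|z(t)|\le e^T\Big(|z(0)|+T\sup_{s\le t}|y(s)|+\int_0^t|u|\Big),
$$

so A5 holds. Controller (b) drives $(y,\dot y)$ to zero at time $T$, with $u$ and $z$ bounded.

Finally, the fifth-order example in [7, Sec. V] meets the hypotheses of Corollary 2, and still does so if its input gain is negated. On any given ball of initial states $x(0)$, the same law (8), with $n=3$ and $r(0)$ large enough, regulates both versions with bounded input.

## VI. Conclusion

For the linearly bounded systems considered here, a predetermined schedule of linear operations can take the place of adaptation. It compensates for an unknown sign and size of the input gain, for an unknown order under output feedback in normal form, and for an unknown controllable pair under state feedback. In each case, regulation is exact at the prescribed time, and the input remains bounded under non-vanishing matched disturbances. It remains open whether one linear output feedback can do the same for all right-invertible multivariable plants, and how slowly its sampling rate may grow.
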